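# An Exact Condition Number Theorem for Constant-Coefficient Elliptic Variational Inequalities on Convex Domains

Claude

*Autonomous unpublished manuscript*

Elliptic variational inequalities on a bounded convex domain of $\mathbb R^n$, $n\ge2$, are considered, with zero boundary values and a fixed convex constraint on the values of the unknown. Errors of the gradient are measured in $L^p$, $p>2$, and the condition number is taken at the zero right-hand side. Only the coefficients may be perturbed, possibly in a nonlinear and discontinuous way. For the operator $-\operatorname{div}(\nabla u\,A)$, with $A$ constant, symmetric and positive definite, the condition number and the distance to ill-conditioning are both computed exactly. Their product depends only on $p$, and lies strictly between $1$ and $1.21$. The proof is based on a sharp integral inequality between gradient and flux. This inequality also gives the optimal Meyers exponent for such variational inequalities in every dimension, and the $L^p$ norms of the Helmholtz projections of $\mathbb R^n$.

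Keywords: Variational inequalities, condition number theorems, Meyers exponent, Helmholtz projection, Burkholder function.

2020 Mathematics Subject Classification: 49J40, 49K40, 35J87, 42B20.

## 1. Introduction

A condition number theorem compares the distance of a problem from ill-conditioning with the reciprocal of its condition number. Zolezzi [18] proved a theorem of this kind for variational inequalities in Banach spaces; see also [19]. It consists of two inequalities, and holds in a class of problems which reduce to equations for small right-hand sides. For metric regularity, equality holds in finite dimensions [7] and in Asplund spaces [9].

These results allow abstract perturbations of the operator. For an obstacle problem, the nearby ill-conditioned problem they provide need not be a differential problem at all. In applications the uncertain data are the coefficients, and the relevant quantity is the smallest change of the coefficients which destroys well-conditioning.

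We compute this quantity when errors are measured in $W^{1,p}$, $p>2$. Let $Q$ be the variational inequality defined by a constant symmetric matrix with least eigenvalue $\lambda>0$. We assume a bounded convex domain, zero boundary values, and a constraint $u(x)\in C$, where $C\ne\{0\}$ is a closed convex subset of $\mathbb R^m$ containing $0$. With the condition number taken pointwise at the zero right-hand side, we prove that

$$\operatorname{dist}(Q,IC)=\frac{2(p-1)}{(p-1)^2+1}\,\lambda,\qquad \operatorname{cond}Q=\frac{c_p}{\lambda}.$$

Here $IC$ is the set of ill-conditioned problems, and $c_p$ turns out to be Choi's martingale constant [6]. Hence the condition number theorem is an equality, with a factor which depends only on $p$ and is larger than $1$. The constraint may be active for arbitrarily small right-hand sides.

The first formula requires the optimal exponent in Meyers' theorem [14]. For scalar equations in the plane, this exponent follows from Astala's theorem [1, 13]. In higher dimensions it was linked in [12] to the conjecture that the reflection across gradient fields has $L^p$ norm $p-1$; see also [11]. For $n=2$ this is Iwaniec's conjecture on the Beurling transform [10]. We prove an inequality which contains this norm estimate and remains valid under constraints, up to the boundary.

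Several ideas come from earlier work.

- Truncating a function by means of an auxiliary obstacle problem is the device used by Ouyang, Spector and Stockdale [15] for the weak type of the Riesz transform. We use a matrix-valued version, with boundary conditions.
- The integrand in (10) is Burkholder's [5]. For unconstrained fields in the plane, (9) is a form of a conjecture of Šverák studied in [2], where the passage from (9) to (10) can be found.
- The extremal fields are staircase laminates, as in [8, 4].
- Choi's constant is known to be the norm of the square of one Riesz transform [3].

Given [15], the norm of the reflection in $\mathbb R^n$, with its known consequences for equations, may have been obtained by others, and we claim no priority for it. Our main concern is with the constraints, the boundary, and the exact condition number.

Section 2 contains the definitions. In section 3 we state the basic inequality and the lower bound of the distance. In section 4 we show that the bound is attained by convex minimization problems. The condition number theorem is in section 5. All proofs are given in section 6.

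## 2. Notations, basic definitions and assumptions

Throughout, $n\ge2$, $m\ge1$, $2<p<+\infty$, and $G\subset\mathbb R^n$ is nonempty, open, bounded and convex. Matrices carry the Euclidean scalar product $\xi\cdot\eta$ and its norm $|\xi|$. The corresponding norm of $L^p(G)$ is $\|\cdot\|_p$. We fix a closed convex set $C\subset\mathbb R^m$ with $0\in C\neq\{0\}$, and put

$$K=\{v\in H^1_0(G;\mathbb R^m): v(x)\in C\text{ a.e.}\}.\tag{1}$$

A *coefficient* is a mapping $a:G\times\mathbb R^{m\times n}\to\mathbb R^{m\times n}$, measurable in $x$, such that $a(x,0)=0$ and $a(x,\cdot)$ is Lipschitz and strongly monotone, uniformly in $x$. It defines the variational inequality $Q$: given $F\in L^p(G;\mathbb R^{m\times n})$, find $u\in K$ such that

$$\int_G[a(x,\nabla u)-F]\cdot\nabla(v-u)\,dx\ge0\quad\text{for every }v\in K.\tag{2}$$

There is exactly one solution $S(F)$, and $S(0)=0$. The *condition number* of $Q$ is

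$$\operatorname{cond}Q=\limsup_{\|F\|_p\to0}\frac{\|\nabla S(F)-\nabla S(0)\|_p}{\|F\|_p}.\tag{3}$$

This is a pointwise condition number, as in [16, 17]. The set of all $Q$ with $\operatorname{cond}Q=+\infty$ is denoted by $IC$. The distance between two problems with coefficients $a_1,a_2$ is

$$\operatorname{dist}(Q_1,Q_2)=\operatorname*{ess\,sup}_{x\in G}\ \operatorname{Lip}\,[a_1(x,\cdot)-a_2(x,\cdot)].\tag{4}$$

We compare (3) and (4) with the definitions of [18] in Remark 5.4.

The letter $A$ always denotes a bounded measurable field of symmetric $n\times n$ matrices whose least eigenvalue has essential infimum $\lambda=\lambda(A)>0$. We write $Q_A$ for the problem with coefficient $a(x,\xi)=\xi A(x)$. Its perturbations may be nonlinear, and may couple the components of $u$.

**Example 2.1.** If $C=\mathbb R^m$, then (2) is the Dirichlet problem for an elliptic system. If $m=1$ and $C=[0,+\infty)$, it is the obstacle problem. In the latter case $S(F)=0$ whenever $\operatorname{div}F\ge0$. Thus the problem does not reduce to an equation for small data, and property $Z$ of [18] fails. □

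We need two constants. The first is

$$k_p=\frac{2(p-1)}{(p-1)^2+1},\qquad\text{so that}\qquad\frac{1-k_p}{1+k_p}=\Big(1-\frac2p\Big)^2.\tag{5}$$

It is less than $1$ and decreases with $p$. For the second, let

$$\Sigma=([-1,1]\times\{1\})\cup(\{1\}\times[-1,1]).$$

Then $c_p$ is the infimum of all $c\ge0$ for which there exist $\alpha,\beta>0$ with

$$|e|^p\le c^p|e-\beta b|^p+\alpha\,(2-p|e-b|)\quad\text{for every }(e,b)\in\Sigma.\tag{6}$$

Since $1\le r^p+p(1-r)$ for $r\ge0$, the choice $c=\alpha=p/2$, $\beta=1$ fulfills (6). Hence $c_p\le p/2$.

## 3. Lower bound

A pair $(u,B)\in K\times L^2(G;\mathbb R^{m\times n})$ will be called *admissible* if

$$\int_G B\cdot\nabla(v-u)\,dx\ge0\quad\text{for every }v\in K.\tag{7}$$

A solution of (2) and its flux $B=a(x,\nabla u)-F$ form an admissible pair. Admissibility is preserved when $B$ is multiplied by a positive constant. For an admissible pair we write

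$$E=\nabla u,\qquad s=|E+B|+|E-B|.\tag{8}$$

The lower bound is based on the following inequality, in which no coefficient appears.

**Theorem 3.1.** *Let $(u,B)$ be admissible. Then for every $t>0$*

$$\int_G(s-t)_+^2\,dx\le2\int_G|E-B|\,(s-t)_+\,dx.\tag{9}$$

*If $s\in L^p$, then*

$$\int_G s^{p-1}\,(s-p|E-B|)\,dx\le0.\tag{10}$$

*If $|E-B|\le\delta s+g$ a.e., where $0\le\delta<1/p$ and $0\le g\in L^p$, then $s\in L^p$ and*

$$2\|E\|_p\le\|s\|_p\le\frac{p}{1-p\delta}\,\|g\|_p.\tag{11}$$

A first consequence is a Meyers estimate whose range and constant do not depend on $n$, $m$, $G$ or $C$.

**Corollary 3.2.** *Let $\kappa>1$, and suppose that for a.e. $x$ and every $\xi$*

$$|\xi|^2+|a(x,\xi)|^2\le(\kappa+1/\kappa)\,a(x,\xi)\cdot\xi.\tag{12}$$

*If $2<p<2\kappa/(\kappa-1)$, then for every $F\in L^p$*

$$\|\nabla S(F)\|_p\le\frac{p\kappa}{2\kappa-p(\kappa-1)}\,\|F\|_p.\tag{13}$$

Condition (12) holds, in particular, for every symmetric linear system with eigenvalues in $[1/\kappa,\kappa]$. We now state the lower bound.

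**Theorem 3.3.** *Suppose that $A$ is constant, or that $A$ is continuous on $\bar G$ and $C$ is a cone. Then*

$$\operatorname{dist}(Q_A,IC)\ge k_p\,\lambda(A).$$

## 4. Upper bound and convex optimization

The problem $Q_A$ is the optimality condition for minimizing the convex functional

$$\int_G\Big[\frac12(\nabla v\,A)\cdot\nabla v-F\cdot\nabla v\Big]dx,\qquad v\in K.\tag{14}$$

Ill-conditioning can be reached within this class, by an isotropic change of the coefficient. No continuity of $A$ is needed.

**Theorem 4.1.** *For every $A$ there exists a measurable function $\theta:G\to\mathbb R$ such that $|\theta|\le k_p\lambda(A)$ and $Q_{A+\theta I}\in IC$.*

Under the assumptions of Theorem 3.3, the distance to ill-conditioning is therefore attained. It is the same among all problems (2) as among the minimization problems (14).

**Example 4.2.** The range of exponents in Corollary 3.2 cannot be enlarged, for any $n,m,G,C$. Given $\kappa>1$, let $p=2\kappa/(\kappa-1)$ and $A=(1-k_p^2)^{-1/2}I$. By (5), the matrix $A+\theta I$ of Theorem 4.1 has eigenvalues in $[1/\kappa,\kappa]$. It fulfills (12), and no estimate of the form (13) holds for this $p$. □

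## 5. A condition number theorem

Our main result is the following.

**Theorem 5.1.** *Let $A$ be constant. Then*

$$\operatorname{cond}Q_A=\frac{c_p}{\lambda(A)},\qquad\operatorname{dist}(Q_A,IC)=k_p\,\lambda(A).\tag{15}$$

*Hence, with $\gamma_p=k_pc_p$,*

$$\operatorname{dist}(Q_A,IC)=\frac{\gamma_p}{\operatorname{cond}Q_A},\qquad1<\gamma_p\le\frac{1+\sqrt2}2.\tag{16}$$

*The second equality in (15) holds also if $A$ is continuous on $\bar G$ and $C$ is a cone.*

**Example 5.2.** For variable $A$, the product of distance and condition number has no upper bound. Let $C$ be a cone, and let $\theta$ be the function constructed in the proof of Theorem 4.1 for $A=I$. Choose $\theta_i$ continuous on $\bar G$, with $|\theta_i|\le k_p$ and $\theta_i\to\theta$ a.e. Put $A_i=(1+\theta_i)I$. Then $\operatorname{dist}(Q_{A_i},IC)\ge k_p(1-k_p)$. On the other hand, inserting the test fields of that proof in (26) below gives $\operatorname{cond}Q_{A_i}\to+\infty$. □

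Without constraints, we obtain the norms of some classical operators.

**Corollary 5.3.** *Let $P$ be the orthogonal projection of $L^2(G;\mathbb R^{m\times n})$ onto the gradients of $H^1_0(G;\mathbb R^m)$, or the orthogonal projection of $L^2(\mathbb R^n;\mathbb R^{m\times n})$ onto the gradient fields. Then, as operators on $L^p$,*

$$\|2P-I\|=p-1,\qquad\|P\|=\|I-P\|=c_p.$$

The norms for the conjugate exponent are the same, by duality. In $\mathbb R^n$ with $m=1$, the operator $I-P$ is the Leray projection. If moreover $n=2$, then $2P-I$ is the Beurling transform followed by complex conjugation.

**Remark 5.4.** (a) The condition number of [18] is the Lipschitz modulus of $S$ at $0$, which is at least (3). If $C=\mathbb R^m$, Theorem 5.1 holds with that definition too. Indeed, the solution mapping of $Q_A$ is then linear. Moreover, for any coefficient, the differences of two solutions and of their fluxes form an admissible pair, to which estimate (24) below applies. For $C\ne\mathbb R^m$ we make no claim about the Lipschitz modulus.

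(b) The distance of [18] contains a uniform norm as well. Adding the uniform norm of $a_1-a_2$ to (4) does not change (15). To see this, replace the perturbation $\theta(x)\xi$ of Theorem 4.1 by $\theta(x)\pi(\xi)$, where $\pi$ is the projection onto a small ball centered at $0$. The solutions which give (26) have uniformly small gradients, so they are not affected. □

## 6. Proofs

**Proof of Theorem 3.1.** In Steps 1 to 4 we assume that $\partial G$ is smooth. Let $N$ be its outer normal, and $H\ge0$ the sum of its principal curvatures. Fix $t>0$ and put $Y=E+B$.

*Step 1: an auxiliary problem.* Let $\mathcal V$ be the space of all $Z\in H^1(G;\mathbb R^{m\times n})$ whose rows are parallel to $N$ on $\partial G$. Put

$$q(Z,\Psi)=\int_G\nabla Z\cdot\nabla\Psi+\int_{\partial G}H\,Z\cdot\Psi.$$

The only constant field in $\mathcal V$ is $0$, so $q$ is coercive on $\mathcal V$ by Rellich's theorem. Let $Z$ minimize

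$$\frac12q(Z,Z)+t\int_G|Z|-\int_GY\cdot Z$$

on $\mathcal V$, and let $D=\{Z\ne0\}$. By the subdifferential sum rule, there is a field $\mu$ with $|\mu|\le t$ on $G$ and $\mu=tZ/|Z|$ on $D$, such that

$$q(Z,\Psi)=\int_G(Y-\mu)\cdot\Psi\quad\text{for every }\Psi\in\mathcal V.\tag{17}$$

In particular $\Delta Z=\mu-Y$, whence $Z\in H^2_{\rm loc}(G)$.

Take $\Psi=Z(|Z|^2+\varepsilon)^{-1/2}\in\mathcal V$ in (17). This is a monotone function of $Z$, and $H\ge0$, so $q(Z,\Psi)\ge0$. Letting $\varepsilon\to0$ we obtain

$$t\,|D|\le\int_D|Y|,\tag{18}$$

where $|D|$ is the Lebesgue measure of $D$.

*Step 2: the divergence of $Z$, taken by rows, belongs to $H^1_0$.* Let $\varphi\in C^\infty(\bar G;\mathbb R^m)$ vanish on $\partial G$. Then $\nabla\varphi\in\mathcal V$, and $\Delta\varphi=\varphi_{NN}+H\varphi_N$ on $\partial G$. Since $\sum_j\partial_j(\partial_{ij}\varphi-\delta_{ij}\Delta\varphi)=0$, integration by parts gives

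$$\int_G(\nabla Z\cdot\nabla^2\varphi-\operatorname{div}Z\cdot\Delta\varphi)=\int_{\partial G}(ZN)\cdot(\varphi_{NN}-\Delta\varphi)=-\int_{\partial G}H\,Z\cdot\nabla\varphi.$$

Let $\zeta\in H^1_0$ solve $\Delta\zeta=\operatorname{div}(Y-\mu)$. By (17),

$$\int_G\operatorname{div}Z\cdot\Delta\varphi=q(Z,\nabla\varphi)=\int_G\nabla\zeta\cdot\nabla\varphi=-\int_G\zeta\cdot\Delta\varphi.$$

Here $\Delta\varphi$ is an arbitrary smooth function on $\bar G$. Hence $\operatorname{div}Z=-\zeta\in H^1_0$.

*Step 3: a competitor in $K$.* Define

$$u'=u+\operatorname{div}Z\in H^1_0,\qquad E'=\nabla u',\qquad B'=\mu-E'.$$

Then $B'-B=\Delta Z-\nabla\operatorname{div}Z$ is a divergence-free field of $L^2$. The first and second derivatives of $Z$ vanish a.e. on $\{Z=0\}$. Therefore

$$u'=u,\qquad B'=B,\qquad|Y|=|\mu|\le t\qquad\text{a.e. on }G\setminus D.\tag{19}$$

Let $\Pi$ be the projection of $\mathbb R^m$ onto $C$, and put $v=\Pi(u')\in K$. By (19) we have $v=u$, hence $\nabla v=E$, a.e. outside $D$.

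The mapping $\Pi$ is nonexpansive and is the gradient of a convex function. Thus its mollifications $\Pi_\varepsilon$ have symmetric Jacobian matrices $J$ with $0\le J\le I$. For such a matrix,

$$4B'\cdot JE'=\mu\cdot J\mu-(E'-B')\cdot J(E'-B')\le t^2.$$

Since $\Pi_\varepsilon(u')\to v$ weakly in $H^1$, it follows that $4B'\cdot\nabla v\le t^2$ a.e. By (7), and because $B'-B$ is divergence-free,

$$\int_GB\cdot E\le\int_GB\cdot\nabla v=\int_GB'\cdot\nabla v.$$

The first and last integrands agree outside $D$. Hence

$$4\int_DB\cdot E\le t^2|D|.\tag{20}$$

*Step 4: proof of (9).* Consider

$$h=4E\cdot B-2t|Y|+t^2=(|Y|-t)^2-|E-B|^2=(s-t)(s-t-2|E-B|).$$

By (18) and (20), $\int_Dh\le0$. Where $s\le t$ we have $h\ge0$. Outside $D$, (19) gives

$$s-t-2|E-B|=|Y|-t-|E-B|\le0.$$

Therefore $(s-t)_+(s-t-2|E-B|)\le h\,\mathbf 1_D$ a.e. on $G$. Integration gives (9).

*Step 5: general $G$.* Let $G_j$ be an increasing sequence of smooth convex domains with union $G$. Let $K_j\subset K$ be the corresponding sets (1), their elements being extended by zero.

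The convex set $\bigcup K_j$ is dense in $K$. Indeed, if $\varphi_i\in C_c^\infty(G)$ converge in $H^1$ to $v\in K$, then the functions $\Pi(\varphi_i)$ belong to $\bigcup K_j$ and converge weakly to $v$.

Put $f=E-B$. Condition (7) says that $u$ minimizes $\|\nabla v-f\|_2$ on $K$. The minimizers $u_j$ on $K_j$ therefore converge to $u$ strongly in $H_0^1$. The pairs $(u_j,\nabla u_j-f)$ are admissible on $G_j$, and (9) passes to the limit.

*Step 6: proof of (10) and (11).* For $T>0$ let

$$\Phi_T(r)=\frac1\omega\int_0^T(r-t)_+^2\,t^{p-3}dt,\qquad\omega=\int_0^1(1-t)^2t^{p-3}dt.$$

This function has at most quadratic growth, and increases to $r^p$ as $T\to+\infty$. A change of variable shows that $\Phi_T(r)/r^p$ is nonincreasing in $r$, so $r\Phi_T'(r)\le p\Phi_T(r)$. Multiplying (9) by $t^{p-3}$ and integrating over $(0,T)$, we get

$$\int_G\Phi_T(s)\le\int_G|E-B|\,\Phi_T'(s)\le p\int_{\{s>0\}}\frac{|E-B|}{s}\,\Phi_T(s).\tag{21}$$

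Letting $T\to+\infty$ gives (10). If $|E-B|\le\delta s+g$, then (21), Hölder's inequality and $\Phi_T(s)\le s^p$ give

$$(1-p\delta)\int_G\Phi_T(s)\le p\,\|g\|_p\Big(\int_G\Phi_T(s)\Big)^{1-1/p}.$$

The integral is finite since $s\in L^2$. Letting $T\to+\infty$, and noting that $2|E|\le s$, we obtain (11). □

**Proof of Corollary 3.2.** Condition (12) is equivalent to $|\xi-a|\le\eta|\xi+a|$, where $\eta=(\kappa-1)/(\kappa+1)$. For $u=S(F)$ and $B=a(x,E)-F$, it follows that $|E-B|\le\eta|E+B|+(1+\eta)|F|$. This means

$$|E-B|\le\frac{\kappa-1}{2\kappa}\,s+|F|.\tag{22}$$

Now (13) follows from (11). □

**Proof of Theorem 3.3.** Fix $0<k<k_p$. We show that there is a constant $M$ such that every admissible pair with

$$|B-\nabla u\,A|\le k\lambda|\nabla u|+g,\qquad0\le g\in L^p,\tag{23}$$

satisfies

$$\|\nabla u\|_p\le M\|g\|_p.\tag{24}$$

This is enough: if $\operatorname{dist}(Q,Q_A)\le k\lambda$, the solutions of $Q$ and their fluxes fulfill (23) with $g=|F|$.

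Let $A$ be constant. The substitution $x=A^{1/2}y$ preserves convexity of the domain and admissibility, the fields being transformed by

$$E\mapsto EA^{1/2},\qquad B\mapsto BA^{-1/2}.\tag{25}$$

It turns (23) into $|B-E|\le k|E|+\lambda^{-1/2}g$. So we may assume $A=I$.

Write $B=B_0+B_1$ with $|B_0-E|\le k|E|$ and $|B_1|\le g$. Put $\ell=(1-k^2)^{-1/2}$. Then

$$|E|^2+|\ell B_0|^2\le2\ell\,E\cdot\ell B_0.$$

We have $2\ell=\kappa+1/\kappa$ for $\kappa=[(1+k)/(1-k)]^{1/2}$, and $p<2\kappa/(\kappa-1)$ by (5). Thus the admissible pair $(u,\ell B)$ satisfies (22), with $\ell g$ in place of $|F|$. Now (11) gives (24).

Next let $A$ be continuous and $C$ a cone. Fix $k'\in(k,k_p)$. Take a finite smooth partition of unity on $\bar G$ with the following property: on the support of each member $\chi$, the matrix $A$ differs from one of its values $A_\chi$ by at most $(k'-k)\lambda$ in operator norm.

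Put $w=\chi u\in K$. If $v\in K$, then $u+\chi v$ and $(1\pm\chi^2)u$ belong to $K$. Hence (7) gives

$$\int_GB\cdot\nabla[\chi(v-w)]\ge0.$$

Extend $B\nabla\chi$ by zero, and let $R$ be the gradient of its Newtonian potential, so that $-\operatorname{div}R=B\nabla\chi$. The last inequality says that $(w,\chi B+R)$ is admissible. By (23),

$$|\chi B+R-\nabla w\,A_\chi|\le k'\lambda|\nabla w|+g+|R|+\text{const}\,|u|.$$

Suppose that $\|\nabla u\|_q\le\text{const}\,\|g\|_p$ for some $q\in[2,p)$. This is true for $q=2$, by (23) and (7) with $v=0$. Let $q<r\le p$ with $1/q-1/r<1/n$. The Sobolev and potential estimates bound $\|u\|_r+\|R\|_r$ by a multiple of $\|g\|_p$.

Since $k'<k_p\le k_r$, the constant case, applied with exponent $r$, bounds $\|\nabla w\|_r$ in the same way. Summing over the partition, we get $\|\nabla u\|_r\le\text{const}\,\|g\|_p$. After finitely many steps we reach (24). □

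For the opposite estimates we need test fields. A *test pair* in an open set $O\subset\mathbb R^n$ consists of a scalar function $w\in C_c^\infty(O)$ with $w\ge0$, and a divergence-free field $B\in C_c^\infty(O;\mathbb R^n)$.

Let $(w,B)$ be a test pair in $G$ with $w\ne0$, and let $z\in C\setminus\{0\}$. For small $\varepsilon>0$, the function $\varepsilon wz$ belongs to $K$. It solves $Q_A$ with $F=\varepsilon z\otimes(A\nabla w-B)$. Hence

$$\operatorname{cond}Q_A\ge\frac{\|\nabla w\|_p}{\|A\nabla w-B\|_p}.\tag{26}$$

A finitely supported probability measure $\nu$ on $\Sigma$ will be called *balanced* if

$$\int(1-e)\,d\nu=\int(1-b)\,d\nu=\frac1p.\tag{27}$$

**Lemma 6.1.** *Let $\nu$ be balanced, $O$ a ball and $\tau\in\mathbb R^n$ a unit vector. There are test pairs $(w_i,B_i)$ in $O$ such that*

$$\int_Oh(\nabla w_i,B_i)\,dx\to\int h(e\tau,b\tau)\,d\nu$$

*for every continuous function $h$ which is positively homogeneous of degree $p$.*

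**Proof.** By a *splitting* we mean the replacement of an atom of a measure on $\mathbb R^2$ by finitely many atoms on a horizontal or vertical line, with the same total mass and barycenter. Starting from the unit mass at the origin, two splittings produce an atom of mass $1/4$ at $(1,1)$.

Write $\nu=\nu'+\nu''$, where $\nu'$ is the restriction of $\nu$ to $\{b=1\}$. For $j=1,\dots,L-1$ we perform two splittings.

- The atom at $(j,j)$ is split among $(j+1,j)$, with relative weight $1$, and the points $(je,j)$, with relative weights $(p/j)\,d\nu'$.
- The new atom at $(j+1,j)$ is split among $(j+1,j+1)$, with relative weight $1$, and the points $(j+1,jb)$, with relative weights $(p/j)\,d\nu''$.

Both preserve barycenters, by (27). Let $|\nu'|,|\nu''|$ denote the total masses. The mass $m_j$ arriving at $(j,j)$ satisfies

$$m_{j+1}=m_j\,(1+p|\nu'|/j)^{-1}(1+p|\nu''|/j)^{-1}.$$

Thus $j^pm_j$ has a finite limit $m_*>0$. The atoms left behind at stage $j$ contribute

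$$\frac{pm_*}{j}\Big[\int h(e\tau,b\tau)\,d\nu+o(1)\Big]$$

to the integral of $h(e\tau,b\tau)$. The initial and final atoms contribute a bounded amount. So the resulting measure $\nu_L$ satisfies

$$\frac1{pm_*\log L}\int h(e\tau,b\tau)\,d\nu_L\to\int h(e\tau,b\tau)\,d\nu.\tag{28}$$

Fix $L$, a smaller concentric ball $O'$, and a unit vector $\sigma\perp\tau$. We reproduce the splittings one at a time, starting from $w=0$, $B=0$. Suppose that $(\nabla w,B)$ is close to $(e\tau,b\tau)$ on an open subset of $O'$ which corresponds to the atom $(e,b)$. Let $\chi$ be a cutoff function supported in this subset and equal to $1$ on most of it. Choose a smooth periodic function $\phi$ whose derivative has approximately the distribution of the increments of the splitting. This is possible since the increments have mean zero.

For a horizontal splitting, add $\varepsilon\chi(x)\phi(\tau\cdot x/\varepsilon)$ to $w$. For a vertical one, add to $B$ the divergence-free field

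$$(\partial_\sigma\psi)\tau-(\partial_\tau\psi)\sigma,\qquad\psi(x)=\varepsilon\chi(x)\phi(\sigma\cdot x/\varepsilon).$$

In both cases the field concerned changes by $\chi\phi'\tau+O(\varepsilon)$.

By induction, the distribution of $(\nabla w,B)$ on $O'$ can be made arbitrarily close, in the weak sense, to that of $(e\tau,b\tau)$ under $\nu_L$. The fields stay bounded by a constant depending only on $L$, and $\|w\|_\infty$ is as small as we wish.

Now add to $w$ the function $\|w\|_\infty\chi_0$, where $0\le\chi_0\in C_c^\infty(O)$ equals $1$ on $O'$. This makes $w\ge0$, with an arbitrarily small change of the gradient. Finally multiply the pair by $(pm_*|O'|\log L)^{-1/p}$. The conclusion follows from (28) by a diagonal argument. □

We shall use the balanced measure $\nu_0$ which gives mass $1/2$ to each of $(\rho,1)$ and $(1,\rho)$, where $\rho=1-2/p$. Put $\beta_0=\rho(1+k_p)$. By (5),

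$$\beta_0b=(1+k_p)e\ \text{ at }(\rho,1),\qquad\beta_0b=(1-k_p)e\ \text{ at }(1,\rho).\tag{29}$$

**Proof of Theorem 4.1.** Choose distinct Lebesgue points $x_j$ of $A$ such that the least eigenvalues $\lambda_j\ge\lambda$ of $A_j=A(x_j)$ tend to $\lambda$. Passing to a subsequence, we may assume that the $x_j$ are centers of disjoint balls contained in $G$. Let $\tau_j$ be a unit eigenvector of $A_j$ for $\lambda_j$. By (29), the function

$$h_j(\xi,\eta)=\min\{|(A_j+\theta I)\xi-\lambda_j\beta_0\eta|^p:|\theta|\le k_p\lambda_j\}$$

vanishes at $(e\tau_j,b\tau_j)$ for $(e,b)$ in the support of $\nu_0$.

Apply Lemma 6.1, and multiply the divergence-free field by $\lambda_j\beta_0$. We obtain a test pair $(w_j,B_j)$ in the unit ball, with $w_j\ne0$, and a measurable function $\theta_j$ with $|\theta_j|\le k_p\lambda_j$, such that

$$\|(A_j+\theta_jI)\nabla w_j-B_j\|_p\le\frac1j\|\nabla w_j\|_p.$$

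Transfer these functions to a small ball centered at $x_j$, by the rescaling which preserves the values of $\nabla w_j$, $B_j$ and $\theta_j$. Both $A$ and $\nabla w_j$ are bounded, and $x_j$ is a Lebesgue point. So, if the ball is small enough, $\|(A-A_j)\nabla w_j\|_p\le\|\nabla w_j\|_p/j$.

Put $\theta=\lambda\theta_j/\lambda_j$ on the $j$-th ball, and $\theta=0$ elsewhere. Then $|\theta|\le k_p\lambda$ and

$$\|(A+\theta I)\nabla w_j-B_j\|_p\le\Big(\frac2j+\lambda_j-\lambda\Big)\|\nabla w_j\|_p.$$

By (26), $\operatorname{cond}Q_{A+\theta I}=+\infty$. □

Two more lemmas are needed to compute the condition number. For $E,B$ in a Euclidean space, and $s$ as in (8), put

$$W(E,B)=2^{1-p}s^{p-1}(s-p|E-B|).$$

This function is even, symmetric, and positively homogeneous of degree $p$. For real arguments,

$$W(e,b)=b^{p-1}[pe-(p-2)b]\quad\text{if }b\ge|e|.\tag{30}$$

In particular $W(e,b)=2-p|e-b|$ on $\Sigma$.

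**Lemma 6.2.** *There exist $\alpha,\beta>0$ such that (6) holds with $c=c_p$, and a balanced measure $\nu$ such that*

$$\int|e|^p\,d\nu=c_p^p\int|e-\beta b|^p\,d\nu.\tag{31}$$

**Proof.** Suppose that (6) holds. At the point $(1,0)$ it gives $1+\alpha(p-2)\le c^p$. At the point of $\Sigma$ where $e=\beta b$, it forces $\alpha>0$ and $|e-b|<2/p$, so that $\rho<\beta<1/\rho$. By compactness the infimum $c_p$ is attained, with $\alpha,\beta>0$.

Put $V(e,b)=|e|^p-c_p^p|e-\beta b|^p$. By homogeneity, $V\le\alpha W$ on $\mathbb R^2$. Let $\Sigma_0$ be the subset of $\Sigma$ where equality holds.

Consider the gradients of $V-\alpha W$ with respect to $(\alpha,\beta)$ at the points of $\Sigma_0$. Their convex hull contains $0$. Otherwise a small change of $(\alpha,\beta)$ would make (6) strict on all of $\Sigma$, and $c_p$ could be decreased. Hence there is a finitely supported probability measure $\nu$ on $\Sigma_0$ with

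$$\int W\,d\nu=0,\qquad\int\partial_\beta V\,d\nu=0.\tag{32}$$

Since $V=\alpha W$ on $\Sigma_0$, the first equality gives (31).

By (30) and symmetry, $W$ is differentiable at each point of $\Sigma$ except $\pm(-1,1)$. At $(-1,1)$ its left derivative in $e$ is $p(2p-3)$, which exceeds its right derivative $p$. So $\alpha W-V$ cannot have a minimum there, and $\pm(-1,1)\notin\Sigma_0$. It follows that $\nabla V=\alpha\nabla W$ on $\Sigma_0$. On this set, therefore,

$$\beta\,\partial_\beta V=b\,\partial_bV=\alpha b\,\partial_bW=\alpha p\,[1-(p-1)(1-e)-(1-b)].$$

Moreover $W=2-p(1-e)-p(1-b)$ on $\Sigma$. If $I_1,I_2$ are the two integrals in (27), then (32) reads

$$I_1+I_2=2/p,\qquad(p-1)I_1+I_2=1.$$

As $p>2$, we get $I_1=I_2=1/p$. □

**Lemma 6.3.** *Let $\alpha,\beta$ be as in Lemma 6.2. Then, for all $E,B$ in a Euclidean space,*

$$|E|^p-c_p^p|E-\beta B|^p\le\alpha W(E,B).\tag{33}$$

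**Proof.** We know (33) when $E$ and $B$ are collinear. Put $x=(E-B)/2$ and $y=(E+B)/2$. If $y=0$ the vectors are collinear, so by homogeneity we may assume $|y|=1$. Let

$$r=|x|,\quad z=x\cdot y\in[-r,r],\quad\sigma=\frac{1-\beta}{1+\beta},\quad\Gamma=c_p^p(1+\beta)^p,$$

$$X=r^2+1+2z,\qquad Y=r^2+\sigma^2+2\sigma z,\qquad U(r)=2\alpha(1+r)^{p-1}[1-(p-1)r].$$

Then (33) becomes

$$X^{p/2}-\Gamma Y^{p/2}\le U(r),\tag{34}$$

and this is known for $z=\pm r$.

If $U(r)\le0$, write (34) as $(X^{p/2}+|U(r)|)^{2/p}\le\Gamma^{2/p}Y$. The left side is convex in $z$ and the right side is affine. Hence (34) holds for every $z\in[-r,r]$.

It remains to consider the triangle $|z|\le r\le1/(p-1)$, on whose boundary (34) is now proved. Suppose that $X^{p/2}-\Gamma Y^{p/2}-U(r)$ has a positive maximum on the triangle. It is attained at an interior point $(r_0,z_0)$, where $X,Y>0$. Differentiation in $z$ gives $X^{p/2-1}=\sigma\Gamma Y^{p/2-1}$ at this point. Thus $\sigma>0$, and

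$$0<X^{p/2}-\Gamma Y^{p/2}=X^{p/2-1}(X-Y/\sigma).$$

So the value $\vartheta$ of $Y/X$ at $(r_0,z_0)$ is less than $\sigma$. The equation $Y=\vartheta X$ then defines $z$ as a smooth function of $r$ near $r_0$. We have identically

$$\sigma X-Y=(1-\sigma)(\sigma-r^2).$$

Along the curve $Y=\vartheta X$, therefore, $X^{p/2}-\Gamma Y^{p/2}=M(\sigma-r^2)^{p/2}$ with a constant $M>0$. The derivative of $M(\sigma-r^2)^{p/2}-U(r)$ is

$$pr\,\big[2\alpha(p-1)(1+r)^{p-2}-M(\sigma-r^2)^{p/2-1}\big].$$

The bracket is strictly increasing in $r$. So there cannot be a local maximum at $r_0>0$, a contradiction. □

**Proof of Theorem 5.1.** The statements about the distance follow from Theorems 3.3 and 4.1. We compute the condition number.

First let $A=I$, $u=S(F)$ and $B=E-F$. By (11) with $\delta=0$, both $E$ and $B$ belong to $L^p$. Apply (33) and (10) to the admissible pair $(u,B/\beta)$. This gives

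$$\|E\|_p^p-c_p^p\|F\|_p^p\le\alpha\int_GW(E,B/\beta)\le0.$$

For any constant $A$, the substitution (25) now yields

$$\lambda^{1/2}\|\nabla u\|_p\le\|\nabla u\,A^{1/2}\|_p\le c_p\|FA^{-1/2}\|_p\le c_p\lambda^{-1/2}\|F\|_p.$$

Hence $\operatorname{cond}Q_A\le c_p/\lambda$.

Conversely, let $\tau$ be a unit eigenvector of $A$ for $\lambda$. Let $\nu$ be any balanced measure and $\beta'>0$. Insert in (26) the pairs $(w_i,\lambda\beta'B_i)$ obtained from Lemma 6.1. In the limit,

$$(\lambda\operatorname{cond}Q_A)^p\int|e-\beta'b|^p\,d\nu\ge\int|e|^p\,d\nu>0.\tag{35}$$

With $\nu$ and $\beta'=\beta$ from Lemma 6.2, this gives $\operatorname{cond}Q_A\ge c_p/\lambda$. So (15) is proved.

Now take $\nu=\nu_0$ in (35). By (29), for $\beta'=\beta_0$ the integral on the left equals $k_p^p\int|e|^p\,d\nu_0$. Its derivative with respect to $\beta'$ at $\beta_0$ is

$$\frac p2\,k_p^{p-1}(\rho^{p-1}-\rho)\ne0.$$

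So the integral is strictly smaller for some $\beta'$, and (35) gives $k_pc_p>1$. Finally, since $c_p\le p/2$,

$$\gamma_p\le\frac{p(p-1)}{(p-1)^2+1}\le\max_{r>0}\frac{r^2+r}{r^2+1}=\frac{1+\sqrt2}2.\qquad\square$$

**Proof of Corollary 5.3.** Take $C=\mathbb R^m$ and $A=I$, so that $E=PF$ and $B=PF-F$. On $G$, the bound $\|P\|\le c_p$ was just proved. The pair $(u/\beta,B)$ is admissible as well, and $W$ is symmetric. Applying (33) to $(B,E/\beta)$ therefore gives $\|I-P\|\le c_p$.

Burkholder's elementary inequality [5] states that, for $x,y\ge0$ and $p\ge2$,

$$y^p-(p-1)^px^p\le p(1-1/p)^{p-1}(x+y)^{p-1}[y-(p-1)x].$$

Take $x=|E-B|=|F|$ and $y=|E+B|=|(2P-I)F|$. Then (10) gives $\|2P-I\|\le p-1$.

If $F\in C_c^\infty(\mathbb R^n)$, its projections on balls increasing to $\mathbb R^n$ converge in $L^2$ to its projection on $\mathbb R^n$. So the three bounds hold on $\mathbb R^n$ by Fatou's lemma and density.

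For the reverse inequalities, note that $P(\nabla w-B)=\nabla w$ for each test pair, placed in one row. We apply Lemma 6.1 three times. The measure $\nu$ of Lemma 6.2, with the fields $\nabla w_i-\beta B_i$, gives $\|P\|\ge c_p$. Its image under the exchange of $e$ and $b$, with the fields $\beta\nabla w_i-B_i$, gives $\|I-P\|\ge c_p$. The measure $\nu_0$, on whose support $|e+b|=(p-1)|e-b|$, gives $\|2P-I\|\ge p-1$. □

We end by identifying $c_p$ with the constant of [6]; this fact was not used above. That constant is the least $c$ such that $\|\sum\epsilon_jd_j\|_p\le c\|\sum d_j\|_p$ for all finite real martingale difference sequences $d_j$ and all $\epsilon_j\in\{0,1\}$.

By (30), symmetry, and the one-sided derivatives computed in Lemma 6.2, $W(e,b)$ is concave in each real variable. Hence it has nonpositive expectation at

$$e=\sum\epsilon_jd_j,\qquad b=-\beta^{-1}\sum(1-\epsilon_j)d_j.$$

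Thus (33) gives the martingale inequality with $c=c_p$. The splittings in Lemma 6.1 define martingales of this form, so (28) and (31) show that no smaller constant is possible.
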